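# The Exact Regret of Dynamic Pricing with a Misspecified Demand Model

Claude

*Autonomous unpublished manuscript*

A seller prices a product for $T$ periods using $m$ observed features. Demand is linear in price but depends on the features in an arbitrary way, and the benchmark is the best linear pricing rule. Nambiar, Simchi-Levi and Wang (2019) proved regret $O((m+1)\sqrt T/\lambda_{\min})$ for IID features and $O(T^{2/3})$ for non-IID features. They left open the correct dependence on $m$ and the correct non-IID rate. We settle both questions and determine the minimax regret, including its leading constant, for every $m=o(T)$. With arbitrary features, the cost of learning the price sensitivity and the cost of learning the feature effects add exactly. With regular IID features they overlap, because the seller's own estimation errors can serve as instruments in hindsight. Features are then free, to first order, up to an explicit dimension of order $\sqrt T/\log T$.

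*Key words:* dynamic pricing; model misspecification; endogeneity; instrumental variables; minimax regret

## 1. Introduction

A seller who fits a linear demand model to a nonlinear market faces an endogeneity problem. The prediction error depends on the features, and so does the price, so least squares can misestimate the price sensitivity. Nambiar et al. (2019) addressed this with their random price shock (RPS) algorithm, which uses small random perturbations of the price as instruments.

Their main theorem bounds the regret of RPS by $O((m+1)\sqrt T/\lambda_{\min}(M))$, where $M$ is the second moment matrix of the IID features. Their lower bound is $\Omega(\sqrt T)$. This paper asks how much revenue the seller must actually lose.

### 1.1. Overview

Let $n=m+1$ and let $\beta>0$ be the price sensitivity. Let $s^2$ bound the second moment of the linear model's prediction error, and let $P^2$ bound that of the benchmark price. The answer depends on two quantities:

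$$G=\frac{sP\sqrt T}{2},\qquad L=\frac{s^2n}{4\beta}\log\Big(1+\frac Tn\Big).$$

| Features | Nambiar et al. (2019) | This paper |
|---|---|---|
| Arbitrary | $O(T^{2/3})$ | $L+2G$ |
| IID, $L\le G$ | $O(n\sqrt T/\lambda_{\min}(M))$ | $2G$ |
| IID, $L\ge G$ | $O(n\sqrt T/\lambda_{\min}(M))$ | $L+G^2/L$ |

Each entry in the last column is both an upper bound and a minimax lower bound, up to a factor $1+o(1)$ as $T/n\to\infty$ (Theorems 1–3). In our first row the features may react to past sales, and no eigenvalue condition is needed. The IID rows use the regularity conditions of Assumption 2. These matter only when $L$ and $G$ have the same order.

### 1.2. Background and Literature Review

The $\sqrt T$ rate for pricing without features is due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). With features, a line of work starting from Ban and Keskin (2021) has improved the dependence on dimension. Wang et al. (2021) obtain $\tilde O(m\sqrt T)$ for arbitrary features, and Zhao et al. (2024) obtain $\tilde O(\sqrt{mT})$. Chai et al. (2024) obtain $\tilde O(\sqrt T)$ for IID features when $T>m^4$. These papers let the price sensitivity vary with the features, which we do not. They assume a correct model and do not identify leading constants. Bu et al. (2022) study our demand model with a Hölder feature effect and find optimal rates against the true optimal price.

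The tradeoff $u+G^2/u$ between early experimentation and later estimation error appears in adaptive control (Colin et al. 2022). A recent preprint derives sharp constants from it (arXiv:2612.11287). To our knowledge, neither treats a misspecified feature effect of growing dimension. Outside variation is known to substitute for experiments in some pricing models (Qiang and Bayati 2016; arXiv:2512.22749). In our IID result the variation comes from the seller's own errors.

We borrow several tools.

- The term $L$ is the classical cost of sequential regression. Lemma 1 adapts the potential argument of Vovk (2001), Azoury and Warmuth (2001) and Hazan et al. (2007). It retains a negative quadratic term, as in van der Hoeven et al. (2022).
- We use adaptive gradient steps (Streeter and McMahan 2010) and the median of means (Nemirovski and Yudin 1983).
- Our hindsight instrument must avoid a bias of the kind found by Nickell (1981). It does so by differencing against later observations, in the spirit of Arellano and Bover (1995).
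- The lower bounds use the van Trees inequality (Gill and Levit 1995), which Keskin and Zeevi (2014) applied to pricing.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_A^2=z^\top Az$. Proj denotes projection onto an interval. The letter $C$ denotes a constant that depends only on the constants in the assumptions in force, never on $n$ or $T$. The symbol $\tilde O$ hides powers of $\log T$.

## 2. Model

In period $t$ the seller sees a feature vector $x_t\in[-1,1]^n$, whose first entry is 1, and a price range $[\underline p_t,\bar p_t]$. It posts a price $p_t$ in this range and observes the demand

$$d_t=f(x_t)-\beta p_t+\epsilon_t .$$

Both $f$ and $\beta$ are unknown. The mean revenue $p(f(x_t)-\beta p)$ is maximized at $\tilde p_t=f(x_t)/(2\beta)$. Let $\mathcal H_t$ be the full history through period $t$. A non-anticipating policy may use past observations, the current features and range, and private randomization.

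### 2.1. The Linear Benchmark and Regret

A linear demand model recommends a price $p_t^*=\theta^\top x_t$. Its prediction error, which combines noise and misspecification, is

$$\nu_t=f(x_t)-2\beta p_t^*+\epsilon_t .$$

Regret is the expected loss in mean revenue relative to $p_t^*$:

$$\mathrm{Regret}(T)=\beta\sum_{t=1}^T\mathrm E\big[(p_t-\tilde p_t)^2-(p_t^*-\tilde p_t)^2\big].$$

This is the quantity bounded in the proofs of Nambiar et al. It equals the expected loss in realized revenue whenever the price range reveals nothing about $\epsilon_t$.

**Assumption 1.** There are positive constants $\underline b,\bar b,p_{\max},\delta,R,P,s$ such that, for all $t$:

1. $\beta\in[\underline b,\bar b]$, $\;0\le\underline p_t\le\tilde p_t\le\bar p_t\le p_{\max}$, and $\bar p_t-\underline p_t\ge\delta$.
2. $\|\theta\|\le R$, $\;|p_t^*|\le R$, and $\mathrm E[(p_t^*)^2\mid\mathcal H_{t-1}]\le P^2$.
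3. $\mathrm E[\epsilon_t\mid\mathcal H_{t-1},x_t]=0$ and $\mathrm E[\nu_t^2\mid\mathcal H_{t-1},x_t]\le s^2$.

The benchmark may be any fixed $\theta$ satisfying Assumption 1. Nambiar et al. bound the $\ell_1$ norm of the best coefficient vector, which implies part 2. Their non-IID benchmark is the best linear rule for the realized feature sequence. It is covered by conditioning on that sequence.

### 2.2. IID Features

**Assumption 2.** The vectors $(x_t,\epsilon_t,\underline p_t,\bar p_t)$ are IID, and $\theta$ is the best linear rule, so that $\mathrm E[\nu_tx_t]=0$. With $M=\mathrm E[x_tx_t^\top]$, there are positive constants $\lambda_0,s_4,\delta_0$ such that

$$\lambda_{\min}(M)\ge\lambda_0,\qquad \mathrm E[\nu_t^4\mid x_t]\le s_4,\qquad p_t^*\in[\underline p_t+\delta_0,\ \bar p_t-\delta_0].$$

## 3. Algorithms and Regret Bounds

We take $T\ge2$ and $n\le T$, since the regret never exceeds $\bar bp_{\max}^2T$. Proofs are in the Appendix. For a parameter $\omega\in(0,1]$, define

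$$A_t=\frac{144n}{\omega}I+\sum_{j\le t}x_jx_j^\top .$$

### 3.1. A First Upper Bound

Changing the second regression of RPS already gives the right order. Start from $\theta_1=0$ and $\hat\beta_1=\bar b$, and put $\delta_t=\frac\delta2t^{-1/4}$. In period $t$, project $u_t=\theta_t^\top x_t$ onto $[\underline p_t+\delta_t,\bar p_t-\delta_t]$ and add a fair random shock $\Delta p_t=\pm\delta_t$. Then, with $\omega=1$, set

$$\hat\beta_{t+1}=\mathrm{Proj}\Big(-\frac{\sum_{j\le t}\Delta p_jd_j}{\sum_{j\le t}\delta_j^2},[\underline b,\bar b]\Big),\qquad
\theta_{t+1}=\theta_t+2\Big(\frac{d_t+\hat\beta_tp_t}{2\hat\beta_t}-u_t\Big)A_t^{-1}x_t .$$

**Proposition 1.** *Under Assumption 1, this policy has regret at most $C(\sqrt T+n\log(1+T/n))$.*

*Suppose the features are IID and $(x_t,\epsilon_t)$ is independent of $\mathcal H_{t-1}$. If the second moment bound in part 3 is weakened to $\mathrm E\nu_t^2\le s^2$, the regret is at most $C(\sqrt T+n\log T/\lambda_{\min}(M))$.*

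The second statement covers the setting of the main theorem of Nambiar et al. The policy does not need to know $T$. Its update is twice the recursive least squares step, which makes the error in $\hat\beta_t$ enter the regret only through its square.

### 3.2. A Sharp Upper Bound for Arbitrary Features

Put

$$\tau=T^{-1/4}\log^2T,\qquad N=\lceil T/\log^6T\rceil,\qquad \omega=\big(\log_2(1+T/n)\big)^{-1/2}.$$

The sharp algorithms use two subroutines.

*The pilot.* Use $\lceil8\log T\rceil$ blocks of $\lceil\sqrt T/\log^2T\rceil$ periods each. In every period, post the midpoint of the range plus a fair shock $\Delta p_t=\pm\delta/2$. Let $\beta_0$ be the median of the block averages of $-4\Delta p_td_t/\delta^2$. Then restart the clock at $t=1$.

*Posting $g$ with variance $v\in[0,\delta^2/4]$.* Let $r=2v/\delta$ and $p_{g,t}=\mathrm{Proj}(g,[\underline p_t+r,\bar p_t-r])$. With probability $r/(r+\delta/2)$, move by $\delta/2$ toward the farther endpoint of the range. Otherwise move by $r$ in the opposite direction. The price $p_t=p_{g,t}+\Delta p_t$ is feasible, and the shock has mean zero and variance $v$.

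Unless stated otherwise, an algorithm that meets an undefined step, or obtains $\beta_0\le0$, posts arbitrary feasible prices from then on.

**Algorithm 1 (rescaled price shocks).**

Run the pilot. Set $J=G/\beta_0$, $\bar w=2\tau/\beta_0$, $\theta_1=0$ and $w_1=0$. Let $\hat\beta_t=\beta_0$ for $t\le N$ and $\hat\beta_t=\beta_1$ for $t>N$. In each remaining period:

1. Set $u_t=\theta_t^\top x_t$ and $g_t=(1+w_t)u_t$.
2. Post $g_t$ with variance $J/N$ if $t\le N$, and with variance $0$ otherwise.
3. Set $\rho_t=\big(d_t+\hat\beta_t(p_t-2u_t)\big)/(2\beta_0)$ and $\ell_t=u_t(\rho_t-w_tu_t)$.
4. Update
$$\theta_{t+1}=\theta_t+(1+\omega)\rho_tA_t^{-1}x_t,\qquad w_{t+1}=\mathrm{Proj}\Big(w_t+\frac{\bar w\,\ell_t}{(1+\sum_{j\le t}\ell_j^2)^{1/2}},[-\bar w,\bar w]\Big).$$
5. If $t=N$, set $\beta_1=\mathrm{Proj}\big(\beta_0-\frac{2\beta_0}{J}\sum_{j\le N}\Delta p_j\rho_j,\ [\beta_0-\tau,\beta_0+\tau]\big)$.

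**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le\Big(1+\frac{C}{\sqrt{\log(1+T/n)}}\Big)(L+2G).$$

The main idea is that a regression run with a slightly wrong price sensitivity is nearly a correct regression, multiplied by an unknown scalar. The factor $1+w_t$ keeps that scalar error from interacting with drift in the misspecification. The algorithm uses $T$, $s$ and $P$, but it does not need the range $[\underline b,\bar b]$.

### 3.3. A Sharp Upper Bound for IID Features

Define

$$U=\max\{L,G\},\qquad \Psi=U+\frac{G^2}{U}=\min_{u\ge L}\Big(u+\frac{G^2}{u}\Big).$$

With IID features, the pricing error $(\theta_t-\theta)^\top x_t$ is uncorrelated with $\nu_t$, even under misspecification. It is therefore a valid instrument, and the seller has already paid for it. The error is not observable in period $t$, but it can be reconstructed once $\theta$ is better known.

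**Algorithm 2 (hindsight instruments).**

If $n\notin[\sqrt T/\log^2T,\sqrt T]$, run Algorithm 1. Otherwise put

$$\kappa=e^{-\sqrt{\log T}},\qquad t_0=\lceil n/\kappa\rceil,\qquad N_0=\lceil\kappa T\rceil,\qquad t_1=N_0+3N .$$

Let $I_1=\{t_0+1,\dots,N_0\}$, and let $I_2,I_3,I_4$ be the next three blocks of $N$ periods. Write $\Sigma_I=\sum_{t\in I}x_tx_t^\top$. Let $\hat\beta_t=\beta_0$ for $t\le t_1$ and $\hat\beta_t=\beta_1$ afterwards.

1. Run the pilot. In periods $1,\dots,t_0$, run a separate copy of Algorithm 1 with horizon $t_0$.
2. For $t>t_0$, let $\theta_t$ be the least squares fit of $(d_j+\hat\beta_tp_j)/(2\hat\beta_t)$ on $x_j$ over $j<t$. Post $u_t=\theta_t^\top x_t$, with variance $0$ outside $I_4$.
3. After $I_3$, let $\bar\theta$ be the same fit computed from $I_2$ alone. Define
$$z_t=u_t-\bar\theta^\top x_t\quad(t\in I_1),\qquad \bar z=\sum_{I_1}z_tx_t,\qquad z_t=-x_t^\top\Sigma_{I_3}^{-1}\bar z\quad(t\in I_3).$$
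4. Let $J$ be $U/\beta$ evaluated at $\beta=\beta_0$. Put $\hat W=\sum_{I_1}z_t^2$ and $J'=(J-\hat W)_+$. During $I_4$, post with variance $J'/N$.
5. After $I_4$, put $D=\sum_{I_1\cup I_3}z_tp_t+\sum_{I_4}\Delta p_t^2$. If $D=0$, set $\beta_1=\beta_0$. Otherwise let $\beta_1$ be the projection onto $[\beta_0-\tau,\beta_0+\tau]$ of
$$\beta_0-\frac1D\Big[\sum_{I_1\cup I_3}z_t(d_t+\beta_0p_t)+\sum_{I_4}\Delta p_t\big(d_t+\beta_0(p_t-2u_t)\big)\Big].$$

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 satisfies $\mathrm{Regret}(T)\le(1+o(1))\Psi$ as $T/n\to\infty$, uniformly over instances.*

Block $I_2$ reconstructs the instrument. Block $I_3$ makes it exactly orthogonal to the features. Block $I_4$ buys only the price variation that is still missing.

### 3.4. Matching Lower Bounds

**Theorem 3.** *Fix $s>0$, $0<P<p_{\max}$ and $\beta^\circ>0$, and evaluate $L$ and $\Psi$ at $\beta^\circ$. For every sufficiently small $\gamma>0$, the following holds once $T/n$ is large enough. For every non-anticipating policy:*

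*(a) some instance satisfying Assumptions 1 and 2 has regret at least $(1-10\gamma)\Psi$;*

*(b) some instance satisfying Assumption 1 has regret at least $(1-10\gamma)(L+2G)$.*

*The instances have linear $f$, noise $\mathcal N(0,s^2)$, price range $[0,p_{\max}]$, $\beta\in[\beta^\circ,(1+\gamma)\beta^\circ]$ and $R=2P$. In (a), $\lambda_0=1/2$, $s_4=3s^4$ and $\delta_0=\min\{P/2,\,p_{\max}-P\}$.*

Thus Theorems 1 and 2 are sharp near every value of $\beta$. The hard instances are correctly specified. In the minimax sense, misspecification therefore costs no more than noise of the same size.

**Remark 1 (scope of the lower bounds).** Part (b) uses one feature that reacts to past sales. For non-IID features fixed in advance, the minimax regret lies between $\Psi$ and $L+2G$, up to $1+o(1)$. These agree to first order when $L/G$ tends to $0$ or $\infty$. The term $L$ comes from dense vectors $\theta$ and need not be tight under an additional $\ell_1$ constraint. The bound $2G$ needs only an intercept.

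## 4. Conclusion

For all $m=o(T)$, the minimax regret against the best linear rule is asymptotically $L+2G$ with arbitrary features and $\Psi$ with regular IID features. When $n\log T=o(\sqrt T)$, both equal $(1+o(1))\,sP\sqrt T$. This value involves neither the dimension, the design matrix nor the price sensitivity.

The tuning of the two sharp algorithms is asymptotic, and we have not tested them numerically. Sharp constants for an unknown horizon and for price ladders remain open.

## Appendix: Proofs

The lemmas are collected in Section A.5. Define

$$y_t=\tilde p_t+\frac{\epsilon_t}{2\beta},\qquad \zeta_t=y_t-p_t^*=\frac{\nu_t}{2\beta}.$$

Then $d_t=\beta(2y_t-p_t)$. If $g$ is square integrable and determined by $(\mathcal H_{t-1},x_t)$, the zero mean of the noise gives

$$\mathrm E\big[(g-\tilde p_t)^2-(p_t^*-\tilde p_t)^2\big]=\mathrm E\big[(g-y_t)^2-\zeta_t^2\big].\tag{1}$$

Each shock has mean zero and its stated variance given $\mathcal H_{t-1}$, $x_t$, $\epsilon_t$ and the price range.

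### A.1. Proof of Proposition 1

Before projection,

$$\hat\beta_{t+1}-\beta=-\frac{\sum_{j\le t}\Delta p_j(d_j+\beta\Delta p_j)}{\sum_{j\le t}\delta_j^2}.$$

The factor $d_j+\beta\Delta p_j$ does not depend on the period-$j$ shock and has bounded second moment. The summands are therefore orthogonal, and $\mathrm E(\hat\beta_t-\beta)^2\le C/\sqrt t$.

Apply Lemma 1 with $\omega=1$, $\eta=2$, $\phi_t=\theta_t$ and

$$\xi_t=\frac{(\hat\beta_t-\beta)(p_t-2y_t)}{2\hat\beta_t}.$$

Since $\mathrm E[y_t^2\mid\mathcal H_{t-1}]\le C$, we have $\mathrm E\xi_t^2\le C/\sqrt t$. By Lemma 3, $\mathrm E(p_t-\tilde p_t)^2\le\mathrm E(u_t-\tilde p_t)^2+2\delta_t^2$. With (1), this gives

$$\mathrm{Regret}(T)\le\beta\,\mathrm EH+C\sqrt T,$$

where $H$ is defined in Lemma 1. The bound on $\mathrm EH$ there proves the first statement.

For the second statement, note that $H\le Cn+6\sum h_t\zeta_t^2$. Also $h_t\le n/\lambda_{\min}(A_{t-1})\le1$, and this upper bound is independent of $\zeta_t$. For $t>Cn\log T/\lambda_{\min}(M)$, Lemma 4 gives $\lambda_{\min}(A_{t-1})\ge(t-1)\lambda_{\min}(M)/2$ with probability at least $1-1/T$. Summing over $t$ yields $\mathrm EH\le Cn\log T/\lambda_{\min}(M)$. ∎

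### A.2. Proof of Theorem 1

We may assume that $T$ exceeds a large constant. Since $\omega\ge(\log_2(1+T))^{-1/2}$, the ratio $\tau/\omega^2$ is then as small as we wish. By Lemma 2, the pilot and its failure event cost $O(\sqrt T/\log T)\le C\omega G$. Condition on a pilot with $|\beta_0-\beta|\le\tau$.

Put $\alpha_t=(\hat\beta_t-\beta)/(2\beta)$ and $\alpha=(\beta_1-\beta)/(2\beta)$. Both lie in $[-\bar w,\bar w]$, and

$$\rho_t=\frac\beta{\beta_0}\big[y_t-u_t+\alpha_t(p_t-2u_t)\big].\tag{2}$$

**Step 1: the price sensitivity.** Apply Lemma 1 to the first $N$ periods with $\phi_t=\theta_t$, $\eta=(1+\omega)\beta/\beta_0$ and $\xi_t=\alpha_t(p_t-2u_t)$. Here $\xi_t^2\le C\tau^2(1+(u_t-p_t^*)^2)$, and the left side of the lemma absorbs the second part. Hence

$$X:=\frac{4\beta^2}N\,\mathrm E\sum_{t\le N}(u_t-y_t)^2\le s^2+C\tau+\frac{CL}N .$$

By (2), the error of $\beta_1$ before projection is

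$$(\beta_0-\beta)\Big(1-\frac1J\sum_{t\le N}\Delta p_t^2\Big)-\frac1J\sum_{t\le N}\Delta p_t\big[2\beta(y_t-u_t)+(\beta_0-\beta)(p_{g,t}-2u_t)\big].$$

The sum $\sum\Delta p_t^2$ has mean $J$ and variance at most $\delta^2J$. The second sum has orthogonal terms, and $|p_{g,t}-2u_t|\le C+2|y_t|+2|y_t-u_t|$. The $L^2$ norm of the error is therefore at most $J^{-1/2}[(1+C\tau)\sqrt X+C\tau]$. Projection can only reduce the error, so

$$\beta TP^2\,\mathrm E\alpha^2\le\frac{G^2}{\beta J}\Big(1+C\tau+\frac{CL}N\Big)\le G+C\omega(G+L).\tag{3}$$

**Step 2: the rescaled regression.** Put $\hat u_t=(1+\alpha)u_t$ and $e_t=\hat u_t-p_t^*$. Let $c_t$ be the distance from $g_t$ to the price range. We now write (2) as

$$\rho_t=\frac\beta{\beta_0}(y_t-\hat u_t+\xi_t),\qquad \xi_t=\alpha u_t+\alpha_t(p_t-2u_t).$$

We have $|u_t|\le C(1+|e_t|)$, so $|\xi_t|\le C\tau(1+|e_t|)$ for $t\le N$. For $t>N$ we have $\xi_t=\alpha(p_t-u_t)$, and so $|\xi_t|\le C\tau c_t+C\tau^2(1+|e_t|)$. Consequently

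$$\sum_t\big(\xi_t^2+\tau|u_t\xi_t|\big)\le C\,\Xi,\qquad \Xi:=\tau^2N+\tau^3T+\tau\sum_t(e_t^2+c_t^2).\tag{4}$$

Lemma 1 holds path by path, so we may use it even though $\alpha$ depends on the first $N$ periods. Take $\phi_t=(1+\alpha)\theta_t$ and $\eta=(1+\omega)(1+\alpha)\beta/\beta_0$. This gives

$$\sum_t\big[(\hat u_t-y_t)^2-\zeta_t^2\big]\le H-\frac\omega6\sum_te_t^2+\frac C\omega\,\Xi.\tag{5}$$

**Step 3: the scalar correction.** Let $\chi=\beta_0/\beta=1+O(\tau)$. Using $y_t-\hat u_t=\chi\rho_t-\xi_t$ and $u_t\rho_t=\ell_t+w_tu_t^2$, we obtain

$$\begin{aligned}(g_t-y_t)^2-(\hat u_t-y_t)^2={}&2\chi(\alpha-w_t)\ell_t-2(\alpha-w_t)u_t\xi_t\\&+\big[\alpha^2-w_t^2+2(\chi-1)(\alpha-w_t)w_t\big]u_t^2 .\end{aligned}$$

The last term is at most $\alpha^2(p_t^*)^2+C\tau^3+C\tau e_t^2$, because $\tau^2|e_t|\le\tau^3+\tau e_t^2$. The middle terms sum to at most $C\Xi$ by (4).

For the first term, write $\gamma_t=\bar w(1+\sum_{j\le t}\ell_j^2)^{-1/2}$. The update of $w_t$ gives

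$$2(\alpha-w_t)\ell_t\le\frac{(w_t-\alpha)^2-(w_{t+1}-\alpha)^2}{\gamma_t}+\gamma_t\ell_t^2 .$$

The steps $\gamma_t$ are nonincreasing, so summation yields

$$\sum_t(\alpha-w_t)\ell_t\le3\bar w\Big(1+\sum_t\ell_t^2\Big)^{1/2}.$$

Now $\ell_t^2\le Cu_t^2(1+y_t^2)+Cu_t^4$. Moreover $\mathrm E[u_t^2y_t^2]\le C\,\mathrm Eu_t^2$ and $(\sum u_t^4)^{1/2}\le C(\sqrt T+\sum e_t^2)$. The right side therefore has expectation at most $C\tau(\sqrt T+\mathrm E\sum e_t^2)\le C\,\mathrm E\Xi$.

Finally, $\alpha$ is determined by $\mathcal H_N$. Hence $\mathrm E[\alpha^2\sum(p_t^*)^2]\le C\tau^2N+TP^2\mathrm E\alpha^2$. Altogether,

$$\mathrm E\sum_t\big[(g_t-y_t)^2-(\hat u_t-y_t)^2\big]\le TP^2\,\mathrm E\alpha^2+C\,\mathrm E\Xi.\tag{6}$$

**Step 4: combining the bounds.** By Lemma 3, (1), (5) and (6), the regret after the pilot, divided by $\beta$, is at most

$$J\Big(1+\frac{CJ}N\Big)+\mathrm EH+TP^2\,\mathrm E\alpha^2+\frac C\omega\,\mathrm E\Xi-\mathrm E\sum_t\Big(c_t^2+\frac\omega6e_t^2\Big).$$

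Since $\tau/\omega^2$ is small, the negative sum absorbs the random part of $\Xi$. The deterministic part contributes $C(\tau^2N+\tau^3T)/\omega\le C\omega G$. Lemma 1 gives $\beta\,\mathrm EH\le(1+C\omega)L$, because $n/\omega\le C\omega L$. Also $\beta J(1+CJ/N)\le(1+C\omega)G$. Adding (3) completes the proof. ∎

### A.3. Proof of Theorem 2

If $n<\sqrt T/\log^2T$, then $L=o(G)$. If $n>\sqrt T$, then $G=o(L)$. In both cases Theorem 1 suffices.

In the remaining case, $L$ has order $n\log T$ and $G\le U=\tilde O(\sqrt T)$. Every positive power of $\kappa$ is eventually smaller than any negative power of $\log T$, and larger than any negative power of $T$.

The pilot and its failure event cost $o(U)$. We condition on a pilot with $|\beta_0-\beta|\le\tau$, so that $J=(1+O(\tau))U/\beta$. By Theorem 1, the first $t_0$ periods cost $O(\sqrt{t_0}+n\sqrt{\log T})=o(U)$.

Call a Gram matrix $\Sigma$ of $k$ feature vectors *regular* if

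$$\|M^{-1/2}\Sigma M^{-1/2}/k-I\|\le C\sqrt{n\log T/k}.$$

Let $\Omega$ be the event that $\Sigma_{I_2}$, $\Sigma_{I_3}$ and all $\Sigma_{\{1,\dots,k\}}$ with $k\ge t_0$ are regular. By Lemma 4, $\mathrm P(\Omega^c)\le T^{-4}$ for a suitable $C$.

For the analysis, replace every fit that has an irregular Gram matrix by $\theta$. Also set $z_t=0$ on $I_3$ if $\Sigma_{I_3}$ is irregular. These changes do nothing on $\Omega$, so they alter the regret by $O(T^{-3})$.

**Step 1: the leading pricing error.** Define

$$Y_k=\sum_{j\le k}M^{-1/2}x_j\nu_j,\qquad a_t=\frac{x_t^\top M^{-1/2}Y_{t-1}}{2\beta(t-1)},\qquad W=\sum_{I_1}a_t^2 .$$

The summands of $Y_k$ are IID and centered, with covariance at most $s^2I$. Hence

$$\mathrm Ea_t^2\le\frac{s^2n}{4\beta^2(t-1)},\qquad \mathrm EW\le\frac L\beta,\qquad \sum_{t>N_0}\mathrm Ea_t^2\le Cn\sqrt{\log T}=o(U).\tag{7}$$

Given $x_t$, the variables $x_t^\top M^{-1}x_j\nu_j$ with $j<t$ are IID and centered. Their second moments are at most $Cn$, and their fourth moments are at most $Cn^3$. Thus, for $t>t_0$,

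$$\mathrm Ea_t^4\le Cn^2/t^2,\qquad\text{so}\qquad \sum_{t>t_0}\mathrm Ea_t^4\le C\kappa n.\tag{8}$$

Expanding $\|Y_k\|^2$ into diagonal and off-diagonal terms gives $\mathrm{Var}\|Y_k\|^2\le C(kn^2+k^2n)$. Therefore

$$\mathrm E[a_t^2\mid\mathcal H_{t-1}]=\frac{\|Y_{t-1}\|^2}{4\beta^2(t-1)^2}$$

has standard deviation at most $C\sqrt n/t$ for $t>t_0$. The martingale part of $W$ has variance at most $C\kappa n$ by (8). It follows that

$$\mathrm E|W-\mathrm EW|\le C\sqrt n\log T.\tag{9}$$

**Step 2: linearization.** Consider a fit over $k$ periods, with regular Gram matrix $\Sigma$ and working sensitivity $\hat\beta$. It equals

$$\theta-\frac{\hat\beta-\beta}{2\hat\beta}\theta+\frac1{2\hat\beta}\Sigma^{-1}\sum_jx_j\nu_j+\frac{\hat\beta-\beta}{2\hat\beta}\Sigma^{-1}\sum_jx_j(p_j-p_j^*).\tag{10}$$

The last term has squared $M$-norm at most $C\tau^2k^{-1}\sum_j(p_j-p_j^*)^2$.

For $t>t_0$, define $e_t$ and $r_t$ by

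$$e_t=u_t-p_t^*=a_t-\frac{\hat\beta_t-\beta}{2\hat\beta_t}p_t^*+r_t.\tag{11}$$

The vector $x_t$ is independent of the past. Regularity and (10) give

$$\mathrm Er_t^2\le\tilde O(\kappa)\frac nt+\frac{C\tau^2}t\,\mathrm E\sum_{j<t}(p_j-p_j^*)^2+\frac C{T^2}.$$

The last term covers an irregular Gram matrix, by (8) and Cauchy–Schwarz.

We use this inequality twice. Prices are bounded, so it first gives $\mathrm E\sum e_t^2=\tilde O(\sqrt T)$. Lemma 3 with $q=p_t^*$ then yields

$$\mathrm E\sum_{t>t_0}(p_t-p_t^*)^2=\tilde O(\sqrt T).\tag{12}$$

The first $t_0$ periods add at most $Ct_0$ to this sum. Substituting back gives

$$\mathrm E\sum_{t>t_0}r_t^2=\tilde O(\kappa n+1/\kappa)=\tilde O(\kappa\sqrt T).\tag{13}$$

On $I_1$, the margin in Assumption 2 implies

$$|p_t-u_t|\le(|a_t|-\delta_0)_++|e_t-a_t|\le a_t^2/\delta_0+|e_t-a_t| .$$

Since $\tau^2N_0=\tilde O(\kappa\sqrt T)$, equations (8), (11) and (13) give

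$$\mathrm E\sum_{I_1}\big[(e_t-a_t)^2+(p_t-p_t^*-a_t)^2\big]=\tilde O(\kappa\sqrt T).\tag{14}$$

**Step 3: the reconstructed instrument.** Apply (10) to $\bar\theta$ and write $\bar\theta-\theta=\psi+\psi'$, where $\psi'$ is the last term of (10). Set both to zero if $\Sigma_{I_2}$ is irregular.

The vector $\psi$ depends only on the features and noise in $I_2$, so it is independent of the first $N_0$ periods. Also $\|\psi'\|_M\le C\tau$. Using (12),

$$\mathrm E\|\psi\|_M^2\le C(\tau^2+n/N)=\tilde O(T^{-1/2}),\qquad \mathrm E\|\psi'\|_M^2=\tilde O(T^{-1}).$$

Let $\Lambda=\|M^{-1/2}\Sigma_{I_1}M^{-1/2}\|$. It is independent of $\psi$, at most $2N_0$ on $\Omega$, and at most $CT^2$ always. On $I_1$ we have $z_t=e_t-(\psi+\psi')^\top x_t$, so $\sum_{I_1}(z_t-e_t)^2\le\Lambda\|\psi+\psi'\|_M^2$. With (14), this gives

$$\mathrm E\sum_{I_1}(z_t-a_t)^2=\tilde O(\kappa\sqrt T).\tag{15}$$

In particular $\mathrm E\hat W=\tilde O(\sqrt T)$. We also have the pathwise bounds

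$$\|\bar z\|_{M^{-1}}^2\le\Lambda\hat W,\qquad \sum_{I_3}z_t^2\le2\Lambda\hat W/N.\tag{16}$$

**Step 4: the price sensitivity.** On $\Omega$ we have $\sum_{I_1\cup I_3}z_tx_t=0$. Hence $D=D'$ there, and when $D\ne0$ the error of $\beta_1$ before projection is $-Q/D'$, where

$$D'=\sum_{I_1\cup I_3}z_t(p_t-p_t^*)+\sum_{I_4}\Delta p_t^2,$$

$$Q=\sum_{I_1\cup I_3}z_t\nu_t+\sum_{I_4}\Delta p_t\big[\nu_t-2\beta e_t+(\beta_0-\beta)(p_{g,t}-2u_t)\big].$$

We first treat $D'$. Each of the following holds up to an $L^1$ error of $\tilde O(\sqrt{\kappa T})$.

- Both $\hat W$ and the $I_1$ part of $D'$ equal $\mathrm EW$. This follows from (9), (14), (15) and Cauchy–Schwarz.
- The $I_3$ part equals zero, by (12), (16) and Cauchy–Schwarz.
- The $I_4$ part equals $J'$, since its conditional variance is at most $\delta^2J$.
- $J'$ equals $J-\mathrm EW$, since $\mathrm EW\le(1+O(\tau))J$ by (7).

Therefore

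$$\mathrm E|D'-J|=\tilde O(\sqrt{\kappa T}),\qquad \mathrm EW+\mathrm EJ'=(1+o(1))J.\tag{17}$$

Next put $Q_0=\sum_{I_1}a_t\nu_t+\sum_{I_4}\Delta p_t\nu_t$. Its terms are orthogonal, so

$$\mathrm EQ_0^2\le s^2(\mathrm EW+\mathrm EJ')=(1+o(1))s^2J .$$

The difference $Q-Q_0$ consists, up to signs, of five terms. Each has $L^1$ norm $\tilde O(\sqrt\kappa\,T^{1/4})$.

1. The sum $\sum_{I_1}(e_t-a_t)\nu_t$ is a martingale, because $e_t-a_t$ is linear in $x_t$ with predictable coefficients. Its second moment is $\tilde O(\kappa\sqrt T)$ by (14).
2. The term $\psi^\top\sum_{I_1}x_t\nu_t$ has second moment at most $s^2N_0\,\mathrm E\|\psi\|_M^2$, by independence.
3. The term $\psi'^\top\sum_{I_1}x_t\nu_t$ has $L^1$ norm at most $(s^2nN_0\,\mathrm E\|\psi'\|_M^2)^{1/2}=\tilde O(\sqrt{\kappa n})$.
4. In $\sum_{I_3}z_t\nu_t$, write $\Sigma_{I_3}^{-1}$ as $(NM)^{-1}$ plus an error controlled by regularity. The vector $\bar z$ is determined before $I_3$. So the $L^1$ norm is at most $C\,\mathrm E\|\bar z\|_{M^{-1}}\,(N^{-1/2}+n\sqrt{\log T}/N)$. By (16), $\mathrm E\|\bar z\|_{M^{-1}}=\tilde O(\sqrt\kappa\,T^{3/4})$.
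5. The remaining sum over $I_4$ has second moment at most $C(J/N)\,\mathrm E\sum_{I_4}(e_t^2+\tau^2)=\tilde O(1)$.

By Markov's inequality, with probability $1-\tilde O(\kappa^{1/4})$, the event $\Omega$ holds together with

$$D'\ge(1-\kappa^{1/4})J,\qquad |Q-Q_0|\le\kappa^{1/4}\sqrt J .$$

In all cases $|\beta_1-\beta|\le2\tau$, and $\tau^2J=\tilde O(1)$. We conclude that

$$\mathrm E(\beta_1-\beta)^2\le(1+o(1))\,s^2/J.\tag{18}$$

**Step 5: the regret.** We have $\mathrm E[x_t(\tilde p_t-p_t^*)]=0$, and $e_t$ is linear in $x_t$ with predictable coefficients. By Lemma 3, the regret after period $t_0$ is therefore at most

$$\beta\,\mathrm E\sum_{t>t_0}e_t^2+(1+o(1))\beta\,\mathrm EJ' .$$

Now use (7), (11), (13), (18) and $\tau^2t_1=o(\sqrt T)$. They give

$$\mathrm E\sum_{t_0<t\le t_1}e_t^2\le\mathrm EW+o(U),\qquad \mathrm E\sum_{t>t_1}e_t^2\le\frac{TP^2s^2}{4\beta^2J}+o(U).$$

By (17), the total regret is at most $\beta J+G^2/(\beta J)+o(U)=(1+o(1))\Psi$. ∎

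### A.4. Proof of Theorem 3

Draw $\beta$ from $[\beta^\circ,(1+\gamma)\beta^\circ]$ and $\mu_1,\dots,\mu_k$ from $[2(1-\gamma)\beta^\circ P,\,2\beta^\circ P]$. The draws are independent, with the densities of Lemma 5. It suffices to bound the regret averaged over this prior. Below, $C_\gamma$ denotes a constant that may also depend on $\gamma$.

For $i=1,\dots,k$, let $x^{(i)}$ have entries $\cos(\pi l(i-\frac12)/k)$, $l=0,\dots,k-1$. Under the uniform law on $i$, these vectors have second moment matrix $\mathrm{diag}(1,\frac12,\dots,\frac12)$. Any $k$ numbers in $[0,P]$ can thus be written as $\theta^\top x^{(i)}$ with $\|\theta\|^2\le2P^2$. Let the labels $i_t$ be IID and uniform on $\{1,\dots,k\}$.

**Part (a).** Take $k=n$, $x_t=x^{(i_t)}$, and mean demand $\bar d_t=\mu_{i_t}-\beta p_t$. The optimal price for label $i$ is

$$q_i=\frac{\mu_i}{2\beta}\in[(1-2\gamma)P,\,P].$$

Let $N_i$ be the number of periods with label $i$. Let $p^{(i)}$ be the average price over those periods, or zero if there are none. Define

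$$V=\mathrm E\sum_t(p_t-p^{(i_t)})^2,\qquad B=\mathrm E\sum_iN_i(p^{(i)}-q_i)^2 .$$

The average regret is at least $\beta^\circ(V+B)$. Since $\Psi=o(T)$, we may assume $B\le\gamma^2P^2T$.

*The average prices are inaccurate unless $V$ is large.* Apply Lemma 5 to all the data, with $Z=\sum_t(p_t-q_{i_t})$. Use the data-dependent direction $\partial\beta=1$, $\partial\mu_i=p^{(i)}$. Then

$$\partial\bar d_t=p^{(i_t)}-p_t,\qquad \partial Z=\frac{\sum_tq_{i_t}-Z}{2\beta}.$$

By Cauchy–Schwarz, $\mathrm EZ^2\le TB$. Hence $\mathrm E|Z|\le\gamma PT$ and $\mathrm E\,\partial Z\ge(1-4\gamma)PT/(2\beta^\circ)$. The lemma gives

$$B\,(V+C_\gamma n)\ge(1-4\gamma)^2(G/\beta^\circ)^2.\tag{19}$$

*Early errors force price variation.* Apply Lemma 5 to the data available before $d_t$, with $Z=p_t-q_{i_t}$. Use the direction $\partial\mu_{i_t}=1$, with all other coordinates zero. The labels are independent of the parameters, so

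$$\mathrm E(p_t-q_{i_t})^2\ge\frac{s^2}{4(1+\gamma)^2(\beta^\circ)^2}\cdot\frac1{(t-1)/n+C_\gamma}.$$

Summing over $t\le T'=\lfloor\gamma^2T\rfloor$ gives

$$\mathrm E\sum_{t\le T'}(p_t-q_{i_t})^2\ge(1-2\gamma)L/\beta^\circ-C_\gamma n.\tag{20}$$

Let $N_i'$ count the periods $t\le T'$ with label $i$, and put $X_i=N_i'-2\gamma^2N_i$. Then $\mathrm EX_i\le-\gamma^2T/n$ and $\mathrm{Var}X_i\le T/n$. The inequality $x_+\le(x+c)^2/(4c)$, with $c=-\mathrm EX_i$, gives $\mathrm E(X_i)_+\le1/(4\gamma^2)$. Moreover,

$$(p_t-q_{i_t})^2\le(1+\gamma)(p_t-p^{(i_t)})^2+\frac2\gamma(p^{(i_t)}-q_{i_t})^2 .$$

The left side of (20) is therefore at most $(1+\gamma)V+4\gamma B+C_\gamma n$.

*Combining the two bounds.* Put $V'=(1+\gamma)V+4\gamma B+C_\gamma n$, with $C_\gamma$ large enough. By (19) and (20),

$$\beta^\circ V'\ge(1-4\gamma)L,\qquad (\beta^\circ)^2\,V'B\ge(1-4\gamma)^2G^2 .$$

By the definition of $\Psi$, it follows that $\beta^\circ(V'+B)\ge(1-4\gamma)\Psi$. Hence

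$$\beta^\circ(V+B)\ge(1-8\gamma)\Psi-C_\gamma n .$$

Since $n=o(L)$, this is at least $(1-9\gamma)\Psi$ for large $T/n$.

**Part (b).** If $n-1<\gamma^{-2}$, then $L=o(G)$, and the claim follows from the bound just proved. Otherwise take $k=n-1$.

Let $\mathrm E_t$ denote posterior expectation given past labels, prices and demands, and the current label. Define recursively

$$\hat p_t=\frac{\mathrm E_t\,\mu_{i_t}}{\beta^\circ+\mathrm E_t\,\beta},\qquad x_t=\Big(x^{(i_t)},\frac{\hat p_t}{p_{\max}}\Big),\qquad f(x_t)=\mu_{i_t}+(\beta-\beta^\circ)\hat p_t .$$

The feature $\hat p_t$ is a fixed function of the observations. The function $f$ is linear, with $\|\theta\|\le2P$ for small $\gamma$. Both $\hat p_t$ and $\tilde p_t$ lie in $[(1-2\gamma)P,P]$, so Assumption 1 holds.

Put $z_t=p_t-\hat p_t$ and

$$Z_t=2\beta(\tilde p_t-\hat p_t)=\mu_{i_t}-(\beta+\beta^\circ)\hat p_t .$$

Then $\mathrm E_tZ_t=0$, and conditioning also on the seller's randomization does not change the posterior. Therefore

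$$\mathrm E[\beta(p_t-\tilde p_t)^2]=\mathrm E[\beta z_t^2]+\mathrm E\big[Z_t^2/(4\beta)\big].\tag{21}$$

The mean demand is $\bar d_j=\mu_{i_j}-\beta^\circ\hat p_j-\beta z_j$. Let $S=\mathrm E\sum_jz_j^2$. Apply Lemma 5 to $Z_t$ and the data before $d_t$, in the direction $\partial\mu_{i_t}=a$, $\partial\beta=-b$, for constants $a,b>0$. Then

$$\partial Z_t\ge(1-2\gamma)(a+bP),\qquad \partial\bar d_j=a\mathbf 1\{i_j=i_t\}+bz_j .$$

The label $i_t$ is independent of the past, and $k^{-1/2}\le\gamma$. So for $j<t$,

$$\mathrm E(\partial\bar d_j)^2=\frac{a^2}k+\frac{2ab\,\mathrm Ez_j}k+b^2\mathrm Ez_j^2\le(1+\gamma)\Big(\frac{a^2}k+b^2\mathrm Ez_j^2\Big).$$

Choose $a=1/((t-1)/k+C_\gamma)$ and $b=P/(S+C_\gamma)$. The lemma yields

$$\mathrm EZ_t^2\ge\frac{(1-2\gamma)^2s^2}{1+\gamma}\Big[\frac1{(t-1)/k+C_\gamma}+\frac{P^2}{S+C_\gamma}\Big].$$

Insert this in (21), sum over $t$, and use $k\ge(1-\gamma)n$. The average regret is at least

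$$\beta^\circ S+(1-7\gamma)\Big[L+\frac{G^2}{\beta^\circ(S+C_\gamma)}\Big]-C_\gamma n .$$

By the arithmetic–geometric mean inequality, this is at least $(1-7\gamma)(L+2G)-C_\gamma n$, after enlarging $C_\gamma$. Since $n=o(L)$, the claim follows. ∎

### A.5. Lemmas

**Lemma 1 (least squares with a longer step).** *Let $\omega\in(0,1]$ and $\eta\in[1+\omega/2,\,1+2\omega]$. For arbitrary real numbers $\xi_t$, let $\phi_1=0$ and*

$$\phi_{t+1}=\phi_t+\eta\,(y_t+\xi_t-\phi_t^\top x_t)A_t^{-1}x_t .$$

*Put $e_t=(\phi_t-\theta)^\top x_t$ and $h_t=x_t^\top A_t^{-1}x_t$. On every path and for every $k\le T$,*

$$\sum_{t\le k}\Big[(\phi_t^\top x_t-y_t)^2-\zeta_t^2+\frac\omega6e_t^2\Big]\le H+\frac{13}\omega\sum_{t\le k}\xi_t^2,$$

*where*

$$H=\frac{144nR^2}\omega+\sum_{t}\Big[(1+2\omega)h_t+\frac{432h_t^2}\omega\Big]\zeta_t^2 .$$

*Under Assumption 1, $\mathrm EH\le(1+2\omega)L/\beta+Cn/\omega$.*

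*Proof.* Let $\lambda=144n/\omega$ and $\Phi_t=\|\phi_t-\theta\|_{A_{t-1}}^2$. Expanding the update gives

$$\Phi_{t+1}-\Phi_t=e_t^2+2\eta e_t(\zeta_t+\xi_t-e_t)+\eta^2h_t(\zeta_t+\xi_t-e_t)^2 .$$

Sum over $t\le k$, divide by $\eta$, and use $\Phi_{k+1}\ge0$ and $1-1/\eta\ge\omega/3$. This gives

$$\sum_{t\le k}\Big[e_t^2-2e_t\zeta_t+\frac\omega3e_t^2\Big]\le\lambda R^2+\sum_{t\le k}\big[2e_t\xi_t+\eta h_t(\zeta_t+\xi_t-e_t)^2\big].$$

We have $2e_t\xi_t\le\omega e_t^2/12+12\xi_t^2/\omega$. Since $\eta\le3$ and $h_t\le n/\lambda=\omega/144$, we also have

$$\eta h_t(\zeta_t+\xi_t-e_t)^2\le\Big(\eta h_t+\frac{432h_t^2}\omega\Big)\zeta_t^2+\frac\omega{12}(\xi_t^2+e_t^2).$$

Because $e_t^2-2e_t\zeta_t=(\phi_t^\top x_t-y_t)^2-\zeta_t^2$, the pathwise bound follows.

Next, $h_t\le\log(\det A_t/\det A_{t-1})$ and $\det A_T\le(\lambda+T)^n$. Hence $\sum h_t\le n\log(1+T/n)$. By Cauchy–Schwarz and the Sherman–Morrison formula,

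$$h_t^2\le n\,x_t^\top A_t^{-2}x_t\le n\big(\mathrm{tr}A_{t-1}^{-1}-\mathrm{tr}A_t^{-1}\big).$$

Thus $\sum h_t^2\le n^2/\lambda$. Finally, $\mathrm E[\zeta_t^2\mid\mathcal H_{t-1},x_t]\le s^2/(4\beta^2)$. These three facts give the bound on $\mathrm EH$. ∎

**Lemma 2 (pilot).** *For large $T$, the pilot lasts $O(\sqrt T/\log T)$ periods, and $\mathrm P(|\beta_0-\beta|>\tau)\le1/T$.*

*Proof.* Given the past, $-4\Delta p_td_t/\delta^2$ has mean $\beta$ and bounded variance. By Chebyshev's inequality, each block average misses $\beta$ by more than $\tau$ with conditional probability at most $C/\log^2T\le1/4$. There are $K\ge8\log T$ blocks. By the Azuma–Hoeffding inequality, at least half of them miss with probability at most $e^{-K/8}\le1/T$. ∎

**Lemma 3 (projection).** *Let $q\in[\underline p_t,\bar p_t]$ and $0\le r\le\delta/2$. Let $c$ be the distance from $g$ to $[\underline p_t,\bar p_t]$. Then*

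$$\big(\mathrm{Proj}(g,[\underline p_t+r,\bar p_t-r])-q\big)^2\le(g-q)^2-c^2+r^2 .$$

*In particular, if $g$ is posted with variance $v$, the average of $(p_t-q)^2$ over the shock is at most $(g-q)^2-c^2+v+4v^2/\delta^2$.*

*Proof.* Projecting $g$ onto the full range lowers its squared distance to $q$ by at least $c^2$. Projecting further onto the smaller interval either does not increase the distance to $q$, or leaves the point within $r$ of $q$. A centered shock then adds its variance. ∎

**Lemma 4 (Gram matrices).** *Let $\Sigma$ be the Gram matrix of $k$ IID feature vectors. For $0<u\le1$,*

$$\mathrm P\big(\|M^{-1/2}\Sigma M^{-1/2}/k-I\|\ge u\big)\le2n\exp\Big(-\frac{3ku^2\lambda_{\min}(M)}{8n}\Big).$$

*Proof.* We use the matrix Bernstein inequality (Tropp 2012). For independent centered symmetric $n\times n$ matrices with $\|X_j\|\le b$, it states that

$$\mathrm P\Big(\Big\|\sum_jX_j\Big\|\ge a\Big)\le2n\exp\Big(-\frac{a^2/2}{\|\sum_j\mathrm EX_j^2\|+ba/3}\Big).$$

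Take $X_j=M^{-1/2}x_jx_j^\top M^{-1/2}-I$ and $a=ku$. Both $\|X_j\|$ and $\|\mathrm EX_j^2\|$ are at most $n/\lambda_{\min}(M)$. ∎

**Lemma 5 (van Trees inequality in a data-dependent direction).** *Let the parameter $\vartheta$ have independent coordinates. Suppose each density $\varpi_l$ is a shifted, rescaled and normalized copy of $(1-u^2)_+^3$. Then $\iota_l=-(\log\varpi_l)''(\vartheta_l)$ is nonnegative and integrable.*

*Let the data consist of the seller's randomization, the labels, and an initial segment of the demands. Suppose each demand is conditionally $\mathcal N(\bar d_j,s^2)$, where $\bar d_j$ is affine in $\vartheta$ for fixed data, with bounded coefficients. Let $\partial$ denote differentiation in $\vartheta$, at fixed data, along a bounded direction $(v_l)$ that depends only on the data. If $Z$ is smooth in $\vartheta$, and $Z$ and $\partial Z$ are bounded, then*

$$(\mathrm E\,\partial Z)^2\le\mathrm E[Z^2]\;\mathrm E\Big[\frac1{s^2}\sum_j(\partial\bar d_j)^2+\sum_lv_l^2\iota_l\Big].$$

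*Proof.* The claim about $\iota_l$ follows from $-(\log(1-u^2)^3)''=6(1+u^2)/(1-u^2)^2$.

Up to a factor free of $\vartheta$, the joint density of parameter and data is

$$F=\prod_l\varpi_l(\vartheta_l)\prod_j\exp\Big(-\frac{(d_j-\bar d_j)^2}{2s^2}\Big).$$

For fixed data, the direction is constant, and $F$ is twice continuously differentiable with compact support. Hence $\int\partial(ZF)\,d\vartheta=0$ and $\int\partial^2F\,d\vartheta=0$. Integrating over the data gives

$$\mathrm E\,\partial Z=-\mathrm E[Z\,\partial\log F],\qquad \mathrm E(\partial\log F)^2=-\mathrm E\,\partial^2\log F .$$

Direct differentiation shows that $-\partial^2\log F$ is the bracket in the statement. The Cauchy–Schwarz inequality completes the proof. ∎
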